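\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,mathtools,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Em}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\irr}{\mathrm{irr}}
\DeclareMathOperator{\adm}{adm}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\high}{high}

\begin{document}
\title[E-admissible state sequences in imprecise hidden Markov models]{Recognising E-admissible state sequences\\ in imprecise hidden Markov models is\\ EXPTIME-complete under strong independence}
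\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A state sequence of an imprecise hidden Markov model (iHMM) is E-admissible if it has the highest posterior probability for at least one member of the joint model.
We prove that, under strong independence, deciding this exactly is EXPTIME-complete.
For any $\epsilon>0$, this already holds for one fixed stationary iHMM with strictly positive probabilities, precise emissions, and transition probabilities that are known up to a factor $1+\epsilon$.
For that model, every algorithm needs worst-case time exponential in the length of the chain, without any unproved complexity assumption.
In contrast, when the local models are strictly positive rational polytopes, we list all E-admissible sequences with polynomial delay under complete independence, which gives a smaller joint model, and under epistemic irrelevance, which gives a larger one.
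We do the same under strong independence when the marginal and transition models are $2$-monotone.
Without that condition, no listing algorithm is polynomial in its input and output unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}
\maketitle

\section{Introduction}

The Viterbi algorithm \cite{viterbi} finds the most probable state sequence of a hidden Markov model (HMM), given its outputs.
When the local probabilities are only known to lie in certain sets, it is natural to ask which sequences \emph{can} be the most probable one.
In Levi's terminology \cite{levi}, these are the E-admissible sequences.

De Bock and de Cooman \cite{estihmm} gave an efficient algorithm, EstiHMM, for a superset of them, the maximal sequences, in an imprecise hidden Markov model (iHMM) under epistemic irrelevance.
They expected E-admissibility to be computationally difficult, and they asked whether efficient estimation is also possible under strong independence, the more common interpretation of a credal network \cite{cozman2000}.
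In this paper, we determine the complexity of E-admissibility under both interpretations, and under complete independence as well.
Sections~\ref{sec:credal} and~\ref{sec:basics} introduce these three joint models.
All our local models are rational polytopes of strictly positive mass functions.

Our main result is stated in Section~\ref{sec:estimation}: under strong independence, deciding whether a given sequence is E-admissible is EXPTIME-complete, even for a fixed stationary iHMM whose imprecision is as small as we like.
The problem therefore has no polynomial-time algorithm, whether or not $\mathrm{P}=\mathrm{NP}$.
For comparison, bounding a posterior probability under strong independence is NP-hard in trees \cite{maua} and $\mathrm{NP}^{\mathrm{PP}}$-complete in arbitrary networks \cite{campos2005}, so polynomial space suffices for that task.
Checking whether a most probable configuration survives all perturbations of the local models is essentially as easy as finding it \cite{sensitivity}.

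Section~\ref{sec:construction} describes the reduction.
Its first half adapts known ideas: linear programmes can evaluate Boolean computations \cite{dobkin}, marginal constraints can express linear programmes \cite{deloera}, and zero-sum games whose pay-offs are given by circuits are EXPTIME-hard \cite{fks,fiku}.
Its second half is our main technical contribution.
It shows how to impose such constraints using only the probabilities of paths in a Markov chain, although these paths forget their past at every step.

In Section~\ref{sec:algorithm} we turn to the tractable cases.
Under epistemic irrelevance and under complete independence, we list all E-admissible sequences with polynomial delay.
The strong joint model is just the convex hull of the complete one.
Taking this hull leaves all lower and upper expectations unchanged, and is therefore often of no practical consequence; see Refs.~\cite{cozman2012,debock2017} for discussion.
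Here it turns a polynomial-time problem into an EXPTIME-complete one.
We also show that the hull is harmless when the marginal and transition models are $2$-monotone, as probability intervals are.

Section~\ref{sec:conclusions} discusses the limitations of these results.
The proofs are collected in Appendix~\ref{appendix}.

\section{A reminder about credal sets}\label{sec:credal}

A \emph{credal set} $\M$ on a finite set $\X$ is a non-empty closed convex set of probability mass functions on $\X$.
Credal sets are equivalent to coherent lower previsions \cite{walley}.
The \emph{lower} and \emph{upper probability} of $A\subseteq\X$ are $\underline{Q}(A)\coloneqq\min_{q\in\M}q(A)$ and $\overline{Q}(A)\coloneqq\max_{q\in\M}q(A)$.
A credal set with one element is \emph{precise}.

We call $\M$ \emph{$2$-monotone} if it contains every mass function $q$ such that $q(A)\geq\underline{Q}(A)$ for all $A$, and if
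\begin{equation*}
\underline{Q}(A\cup B)+\underline{Q}(A\cap B)\geq\underline{Q}(A)+\underline{Q}(B)
\text{ for all $A,B\subseteq\X$.}
\end{equation*}
Every credal set defined by bounds on the probabilities of singletons is $2$-monotone \cite{campos1994}.
This covers linear-vacuous mixtures, the imprecise Dirichlet model, and all credal sets on two elements.

\section{Basic notions}\label{sec:basics}

An iHMM of length $n$ has state variables $X_1$, \dots, $X_n$ and output variables $O_1$, \dots, $O_n$, with values in finite sets $\X_k$ and $\Out_k$.
We write $x_{k:l}$ for $(x_k,\dots,x_l)$, and $x$ and $o$ for $x_{1:n}$ and $o_{1:n}$.
It is convenient to let every state sequence start from the single element $x_0$ of a set $\X_0$.

\subsection{Local models}
For every $k\in\{1,\dots,n\}$, we have a \emph{transition model} $\Q_k(z)$ on $\X_k$ for each $z\in\X_{k-1}$, and an \emph{emission model} $\Em_k(z)$ on $\Out_k$ for each $z\in\X_k$.
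The set $\Q_1(x_0)$ is the \emph{marginal model}.

\emph{Throughout, these credal sets are rational polytopes whose elements are strictly positive.}
They may be given by generating points or by linear inequalities; our lower bounds use generating points.
The iHMM is \emph{stationary} if the state and output spaces, the emission models, and the transition models for $k\geq2$ do not depend on $k$.
One stationary iHMM can be used for every length $n$.

\subsection{Three joint models}
A \emph{scenario} $\theta$ chooses $q_k(\cdot\vert z)\in\Q_k(z)$ and $e_k(\cdot\vert z)\in\Em_k(z)$ for every $k$ and $z$.
As usual for credal networks, these choices are made separately, also in the stationary case.
A scenario defines a precise HMM, with joint mass function
\begin{equation*}
p_\theta(x,o)\coloneqq\prod_{k=1}^nq_k(x_k\vert x_{k-1})e_k(o_k\vert x_k).
\end{equation*}
Under \emph{complete independence}, the joint model is the set $\F^\com$ of all $p_\theta$.
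Under \emph{strong independence}, it is the convex hull $\F^\str$ of $\F^\com$.
We call a scenario \emph{pure} if it only chooses generating points (or vertices, for a description by inequalities).
Since $p_\theta$ is affine in each local choice, the pure scenarios already generate $\F^\str$.

Under \emph{epistemic irrelevance}, the interpretation adopted in Ref.~\cite{estihmm}, the joint model is the set $\F^\irr$ of all strictly positive mass functions $p$ such that
\begin{equation*}
p(X_k\vert x_{1:k-1},o_{1:k-1})\in\Q_k(x_{k-1})
\text{ and }
p(O_k\vert x_{1:n},o_{1:k-1},o_{k+1:n})\in\Em_k(x_k)
\end{equation*}
for all $k$, $x$ and $o$; see Refs.~\cite{debock2017,cooman2010}.
This set is convex and contains every $p_\theta$, so
\begin{equation*}
\F^\com\subseteq\F^\str\subseteq\F^\irr.
\end{equation*}

\section{Estimating states by E-admissibility}\label{sec:estimation}

\subsection{E-admissible state sequences}
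Suppose that we have observed $o$.
For each of the labels $\circ\in\{\com,\str,\irr\}$, we define the set of \emph{E-admissible} sequences by
\begin{equation}\label{eq:adm}
y\in\adm^\circ(o)\Leftrightarrow(\exists p\in\F^\circ)(\forall x)\ p(y,o)\geq p(x,o).
\end{equation}
Dividing by $p(o)>0$ gives the same condition on posterior probabilities.

The set $\adm^\com(o)$ consists of the Viterbi sequences of all scenarios, ties included.
The set $\adm^\str(o)$ also has a meaning in terms of scenarios alone.
By the minimax theorem, $y$ lies outside it if and only if some randomised estimate is strictly more likely to be correct than $y$ in every scenario.

It will be useful to compare each sequence $x$ with the candidate $y$ through the ratio
\begin{equation*}
\Lambda_\theta(x)\coloneqq p_\theta(x,o)/p_\theta(y,o).
\end{equation*}

\begin{proposition}\label{prop:ratio}
We have $y\in\adm^\str(o)$ if and only if there is a random scenario $\theta$, with finitely many values, such that
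\begin{equation}\label{eq:ratio}
\E[\Lambda_\theta(x)]\leq1\text{ for all state sequences $x$.}
\end{equation}
In that case, $\theta$ can be taken to have only pure values.
\end{proposition}

\subsection{The complexity under strong independence}
E-admissibility with respect to an explicitly given polytope is a linear programming problem \cite{utkin}.
For $\F^\str$, that programme has exponential size.
Our main result says that no other method avoids exponential time.
Running times refer to deterministic multi-tape Turing machines, and completeness to polynomial-time many-one reductions.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$, there is a stationary iHMM with precise marginal and emission models, and with transition models that satisfy
\begin{equation}\label{eq:small}
0<\overline{Q}(\{u\}\vert z)\leq(1+\epsilon)\underline{Q}(\{u\}\vert z)\text{ for all states $z$ and $u$,}
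\end{equation}
for which the following problem is EXPTIME-complete: given $o_{1:n}$ and $y_{1:n}$, decide whether $y\in\adm^\str(o)$.
For this iHMM, the problem can be solved in time $2^{O(n)}$, but not in time $O(2^n)$.
Both lower bounds still hold if only one of the models $\Q_k(y_{k-1})$ along $y$ is imprecise.
\end{theorem}

This theorem does not by itself exclude an algorithm that, like EstiHMM, is fast whenever there are few solutions.
The next one addresses that possibility.

\begin{theorem}\label{thm:nolisting}
If the iHMM is part of the input, deciding whether $y\in\adm^\str(o)$ is EXPTIME-complete, and it is NP-hard already for $n=9$.
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm lists $\adm^\str(o)$ in time polynomial in the size of the input and the number of solutions.
\end{theorem}

\section{Making an iHMM carry out a computation}\label{sec:construction}

We will store a computation in the correlations between the local choices of the random scenario in Proposition~\ref{prop:ratio}.
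Each competitor $x$ contributes one inequality, and together these inequalities check the computation.

\subsection{Coupling problems}
A \emph{template} consists of the following finite data:
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item a non-empty set $I$ of \emph{lanes}, each with a domain $D_i=\{1,\dots,d_i\}$, and a subset $U\subseteq I$ of \emph{uniform lanes}, which all have the same domain;
\item a set $J$ of \emph{constraints}, where constraint $j$ has arguments $\alpha\in\{1,\dots,a_j\}$, each with a lane $i(j,\alpha)$ and a lag $\ell(j,\alpha)\in\{0,1\}$, and a non-empty relation $R_j\subseteq\prod_\alpha D_{i(j,\alpha)}$;
\item a family $\mathcal{J}$ of subsets of $J$.
\end{enumerate}
An \emph{instance} is a sequence $J_1,\dots,J_m$ in $\mathcal{J}$, where the constraints in $J_1$ only use lag $0$.
An array of values $t_{k,i}\in D_i$, with $k\in\{1,\dots,m\}$ and $i\in I$, \emph{satisfies} the instance if
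\begin{equation}\label{eq:satisfy}
\big(t_{k-\ell(j,\alpha),\,i(j,\alpha)}\big)_{\alpha=1}^{a_j}\in R_j
\text{ for all $k$ and all $j\in J_k$.}
\end{equation}
A \emph{solution} is a random array that satisfies the instance almost surely, and for which $(t_{1,i},\dots,t_{m,i})$ is uniformly distributed on $D_i^m$ for every $i\in U$.
A solution is \emph{close} if $U=\emptyset$, or if there is a lane $0\in U$ from which every uniform lane almost surely differs in at most two positions.

\begin{proposition}\label{prop:coupling}
Let $\mathcal{L}$ be a language that is decidable in time $2^{O(l)}$ on words of length $l$.
Then there are a template and a linear-time map from words of length $l$ to instances of length $m=l+2$, such that the instance has a close solution if the word is in $\mathcal{L}$, and no solution otherwise.
\end{proposition}

\begin{proposition}\label{prop:simulation}
For every template and every $\epsilon>0$, there is a stationary iHMM with precise marginal and emission models that satisfies Equation~\eqref{eq:small} and has the following property.
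Every instance of length $m$ determines sequences $o$ and $y$ of length $n=2m+7$, with only one imprecise model along $y$, such that
\begin{equation*}
\text{there is a close solution}\ \Rightarrow\ y\in\adm^\str(o)\ \Rightarrow\ \text{there is a solution.}
\end{equation*}
For a fixed template, $o$ and $y$ are computable in linear time.
For fixed $\epsilon$ and bounded $a_j$ and $d_i$, the iHMM, $o$ and $y$ are computable in polynomial time from the template and the instance.
\end{proposition}

The rest of this section describes the iHMM in Proposition~\ref{prop:simulation}.

\subsection{A shared random key}
The main obstacle is the Markov property.
Two competitors that pass through the same state at the same time can exchange their futures.
So if a local choice takes part in several checks, we also impose every inequality that joins the beginning of one check to the end of another.

We overcome this with a random \emph{key} $s$, chosen by the one imprecise model along $y$.
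The other local choices are forced to contain a copy $c$ of this key.

\begin{example}
Let $\eta>0$ be small and $\lambda>1$, and suppose that three competitors have ratios $1-\eta s$, $1+\eta c$ and $\lambda^{s-c}$.
Equation~\eqref{eq:ratio} then gives $\E[c]\leq0\leq\E[s]$ and $\E[\lambda^{s-c}]\leq1$.
By strict convexity, this is only possible if $c=s$ almost surely.
If $s$ and $c$ take values in $\{-1,1\}$, a common fair coin satisfies the three inequalities, but no independent pair does.
\hfill$\blacklozenge$
\end{example}

We then multiply both halves of a check by the same function of the key, which we call a \emph{tag}.
Matching halves carry identical tags, and this raises the expectation of their product.
Halves of different checks do not get this increase, so the unwanted inequalities become harmless.

Let $a\coloneqq\max_ja_j$ and $d\coloneqq\max_id_i$.
The key takes values in $\Sigma\coloneqq\{\pm1,\dots,\pm4^a\}$.
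We fix a bijection between $\{1,\dots,4^a\}$ and the sign vectors indexed by $(\alpha,\sigma)\in\{1,\dots,a\}\times\{-1,1\}$, and write $\chi_{\alpha,\sigma}(s)$ for the entries of the vector that corresponds to $\lvert s\rvert$.
For $\tau\in\{-1,1\}$, the tags are
\begin{equation*}
T_{\alpha,\sigma,\tau}(s)\coloneqq1+\eta\tau\chi_{\alpha,\sigma}(s).
\end{equation*}
If $s$ is uniform on $\Sigma$, then the $\chi_{\alpha,\sigma}(s)$ and the sign of $s$ are independent uniform signs.

\subsection{A weighted network}
We build a directed multigraph with nodes $L_i$ for $i\in I$, nodes $C_j$ for $j\in J$, three nodes $Y$, $Z$ and $N$, and some relay nodes.
Every node has finitely many \emph{settings}.
These are the pairs $(t,c)\in D_i\times\Sigma$ for $L_i$, the pairs $(r,c)\in R_j\times\Sigma$ for $C_j$, and the keys $s\in\Sigma$ for $Z$.
The other nodes have one setting.
The weight of an arc depends on the setting of its tail, as follows.

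\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\textit{type}&\textit{arcs}&\textit{weight}\\
A1&a loop at $L_i$ for each $\gamma\in D_i$, if $i\in U$&$\phi_\gamma(t)\coloneqq1-\eta+\eta d_i\mathbb{I}_{\{\gamma\}}(t)$\\
&one loop at $L_i$, if $i\notin U$&$1$\\
A2&$L_i\to Y$, $L_i\to C_j$, $Y\to Y$, $Y\to Z$, $N\to N$&$1$\\
A3&$L_i\to Y$ and $C_j\to Y$&$1+\eta c$\\
&$L_i\to N$ and $C_j\to N$&$\lambda^{-c}$\\
A4&$L_{i(j,\alpha)}\to C_j$, for each $j,\alpha,\sigma,\tau$&$\lambda^{\sigma t-d}\,T_{\alpha,\sigma,\tau}(c)$\\
A5&$C_j\to Y$, for each $j,\alpha,\sigma,\tau$&$\lambda^{d-\sigma r_\alpha}\,T_{\alpha,\sigma,\tau}(c)/(1+\eta^2)$\\
A6&the \emph{main arc} $Z\to Y$&$\lambda^{-s}$\\
&the \emph{side arc} $Z\to Y$&$\lambda^{-s}(1-\eta s)$
\end{tabular}
\end{center}

\noindent
If $\ell(j,\alpha)=1$, the arc of type A4 ends instead in a relay node of its own, from which one arc of weight $1$ leads to $C_j$.

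We take rational $\eta\in(0,1)$ and $\lambda>1$ with
\begin{equation}\label{eq:lambda}
\lambda^{2d}\leq1+\eta^2.
\end{equation}
All weights tend to $1$ as $\eta$ tends to $0$.
We choose $\eta$ so small that they all lie in $[1-\kappa,1+\kappa]$, where $\kappa\coloneqq\min\{\epsilon,1\}/8$.
In particular, they lie in $[1/2,2]$.
These choices depend only on $a$, $d$ and $\epsilon$.

An instance determines which nodes are \emph{open} in each of $m+4$ rounds.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ll}
\textit{round}&\textit{open nodes}\\
$1$&$Y$ and all $L_i$\\
$k+1$, for $1\leq k\leq m$&$Y$, $N$, all $L_i$, all relays, and the $C_j$ with $j\in J_k$\\
$m+2$ and $m+4$&$Y$ and $N$\\
$m+3$&$Z$ and $N$
\end{tabular}
\end{center}

\subsection{From the network to the iHMM}
The states are the nodes, the arcs, and one more state $\bot$.
Let $K$ be their number, and let $\delta\coloneqq2^{-19}$.
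The marginal model is uniform.

Each setting of a node gives one generating point of its transition model, in which an outgoing arc of weight $\omega$ has probability $\omega/(4K)$.
An arc moves to its head with probability $1/(4K)$.
Every other transition to a state different from $\bot$ has probability $\delta/(4K)$, and $\bot$ receives the remaining mass.

The outputs are the sets of open nodes that the template allows, the set of all arcs, and one spare symbol.
State $z$ emits a set $A$ with probability $1/\lvert\Out\rvert$ if $z\in A$, and with probability $\delta/(4K\lvert\Out\rvert)$ otherwise.
The spare symbol receives the remaining mass.

Finally, $o_{2k-1}$ is the set of nodes that are open in round $k$, and $o_{2k}$ is the set of all arcs.
The candidate $y$ describes the walk that stays in $Y$ up to round $m+2$, moves to $Z$, and returns to $Y$ along the main arc.

\section{An algorithm for the tractable cases}\label{sec:algorithm}

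\subsection{Testing one sequence by backward recursion}
We return to a general iHMM.
Let $\underline{e}_k(z)$ and $\overline{e}_k(z)$ be the lower and upper probability of the observed $o_k$ under $\Em_k(z)$, with $\underline{e}_0=\overline{e}_0\coloneqq1$.
For $z\in\X_{k-1}$, $v\in\X_k$, $h\geq0$ and a positive function $V$ on $\X_k$, we define
\begin{align*}
\low_k(z;V)&\coloneqq\underline{e}_{k-1}(z)\min_{q\in\Q_k(z)}\max_{u\in\X_k}q(u)V(u),\\
\high_k(z,v;h,V)&\coloneqq\overline{e}_{k-1}(z)\max\big\{q(v)h\colon q\in\Q_k(z),\ (\forall u\neq v)\,q(v)h\geq q(u)V(u)\big\},
\end{align*}
with $\max\emptyset\coloneqq0$.
The first operator makes the best continuation from $z$ as improbable as possible.
The second makes the continuation through $v$ as probable as possible, subject to its being a best one.
Note that $\low_k$ is non-decreasing and positively homogeneous in $V$, and that $\high_k$ is non-decreasing in $h$ and non-increasing in $V$.

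Given $y$, the \emph{plain recursion} starts from $V_n\coloneqq\underline{e}_n$ and $h_n\coloneqq\overline{e}_n(y_n)$, and lets
\begin{equation*}
V_{k-1}\coloneqq\low_k(\cdot\,;V_k)
\text{ and }
h_{k-1}\coloneqq\high_k(y_{k-1},y_k;h_k,V_k)
\text{ for $k=n,\dots,1$.}
\end{equation*}
It \emph{fails} as soon as some $h_k$ is zero.
The \emph{overwriting recursion} is the same, except that for every $k$, including $n$, it replaces $V_k(y_k)$ by $h_k$ before going on.
This reflects the fact that, in a scenario, a competitor that rejoins $y$ can use the same probabilities as $y$.

\begin{theorem}\label{thm:test}
We have $y\in\adm^\irr(o)$ if and only if the plain recursion does not fail, and $y\in\adm^\com(o)$ if and only if the overwriting recursion does not fail.
\end{theorem}

\subsection{Constructing all solutions}
Suppose that one of these recursions has been run on a suffix $y_{k:n}$, and has produced $V_k$ and $h_k>0$.
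We let $V'_k\coloneqq V_k$ and $H_k\coloneqq h_k\mathbb{I}_{\{y_k\}}$, and continue, without overwriting, with
\begin{equation*}
V'_{l-1}\coloneqq\low_l(\cdot\,;V'_l)
\text{ and }
H_{l-1}\coloneqq\max_{v\in\X_l}\high_l(\cdot\,,v;H_l(v),V'_l)
\text{ for $l=k,\dots,1$.}
\end{equation*}
We call the suffix \emph{viable} if $h_k>0$ and $H_0(x_0)>0$.
Our algorithm is a depth-first search that extends suffixes to the left and only enters viable ones.
This use of an extension test is a standard listing technique \cite{read}.

\begin{theorem}\label{thm:listing}
A suffix is viable for the plain recursion if and only if it is a suffix of an element of $\adm^\irr(o)$.
The same holds for the overwriting recursion and $\adm^\com(o)$.
Membership in either set can be decided in polynomial time, and either set can be listed without repetition, in polynomial space and with polynomial delay.
With at most $K$ states per variable, each delay involves $O(n^2K^3)$ local linear programmes.
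\end{theorem}

Counted in local linear programmes, the dependence on $n$, $K$ and the number of solutions matches the one reported for EstiHMM \cite{estihmm}.
For graphs whose arc costs vary in independent intervals, Masing, Lindner and Bortoletto \cite{masing} compute all possibly shortest paths with a labelling algorithm.
There, each path has an evident most favourable scenario.
Here, the probabilities that leave a state constrain one another.

\subsection{When the convex hull is harmless}
\begin{theorem}\label{thm:monotone}
If $\Q_k(y_{k-1})$ is $2$-monotone for every $k\in\{1,\dots,n\}$, then $y\in\adm^\str(o)$ if and only if $y\in\adm^\com(o)$.
In particular, if the marginal model and all transition models are $2$-monotone, then $\adm^\str(o)$ can be listed with polynomial delay.
\end{theorem}

The first statement puts no further condition on the models away from $y$.
So the last claim of Theorem~\ref{thm:main} is sharp.
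If no model along the candidate fails to be $2$-monotone, the decision takes polynomial time, and a single exception can make it EXPTIME-complete.

\section{Conclusions}\label{sec:conclusions}

For strictly positive rational polytopes, the complexity of E-admissible state estimation does not follow the inclusions $\F^\com\subseteq\F^\str\subseteq\F^\irr$.
The two outer models allow listing with polynomial delay.
For the middle one, even testing a single sequence provably takes exponential time in the worst case.
With probability intervals, all three are tractable.

Our exponential lower bound concerns exact decisions, and the construction relies on ties between posterior probabilities.
We make no claim about approximate E-admissibility.
The fixed iHMM also has many states.
Two states cannot suffice, by Theorem~\ref{thm:monotone}, and we do not know the smallest number that does.
Finally, we have not treated zero lower probabilities, maximality under strong independence, or models in which the same unknown transition matrix must be used at every time.

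\begin{thebibliography}{99}

\bibitem{cks}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
\newblock Alternation.
\newblock {\em Journal of the ACM}, 28(1):114--133, 1981.

\bibitem{cozman2000}
F.~G. Cozman.
\newblock Credal networks.
\newblock {\em Artificial Intelligence}, 120:199--233, 2000.

\bibitem{cozman2012}
F.~G. Cozman.
\newblock Sets of probability distributions, independence, and convexity.
\newblock {\em Synthese}, 186(2):577--600, 2012.

\bibitem{debock2017}
J.~De Bock.
\newblock Credal networks under epistemic irrelevance.
\newblock {\em International Journal of Approximate Reasoning}, 85:107--138, 2017.

\bibitem{sensitivity}
J.~De Bock, C.~P. de Campos, and A.~Antonucci.
\newblock Global sensitivity analysis for MAP inference in graphical models.
\newblock In {\em Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{estihmm}
J.~De Bock and G.~de Cooman.
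\newblock An efficient algorithm for estimating state sequences in imprecise hidden Markov models.
\newblock arXiv:1210.1791, 2012. Journal version: {\em Journal of Artificial Intelligence Research}, 50:189--233, 2014.

\bibitem{campos2005}
C.~P. de Campos and F.~G. Cozman.
\newblock The inferential complexity of Bayesian and credal networks.
\newblock In {\em Proceedings of IJCAI}, pages 1313--1318, 2005.

\bibitem{campos1994}
L.~M. de Campos, J.~F. Huete, and S.~Moral.
\newblock Probability intervals: a tool for uncertain reasoning.
\newblock {\em International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems}, 2:167--196, 1994.

\bibitem{cooman2010}
G.~de Cooman, F.~Hermans, A.~Antonucci, and M.~Zaffalon.
\newblock Epistemic irrelevance in credal nets: the case of imprecise Markov trees.
\newblock {\em International Journal of Approximate Reasoning}, 51:1029--1052, 2010.

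\bibitem{deloera}
J.~A. De Loera and S.~Onn.
\newblock All linear and integer programs are slim 3-way transportation programs.
\newblock {\em SIAM Journal on Optimization}, 17(3):806--821, 2006.

\bibitem{dobkin}
D.~Dobkin, R.~J. Lipton, and S.~Reiss.
\newblock Linear programming is log-space hard for P.
\newblock {\em Information Processing Letters}, 8(2):96--97, 1979.

\bibitem{fks}
J.~Feigenbaum, D.~Koller, and P.~Shor.
\newblock A game-theoretic classification of interactive complexity classes.
\newblock In {\em Proceedings of the Tenth Structure in Complexity Theory Conference}, pages 227--237, 1995.

\bibitem{fiku}
L.~Fortnow, R.~Impagliazzo, V.~Kabanets, and C.~Umans.
\newblock On the complexity of succinct zero-sum games.
\newblock {\em Computational Complexity}, 17:353--376, 2008.

\bibitem{hartmanis}
J.~Hartmanis and R.~E. Stearns.
\newblock On the computational complexity of algorithms.
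\newblock {\em Transactions of the American Mathematical Society}, 117:285--306, 1965.

\bibitem{levi}
I.~Levi.
\newblock {\em The Enterprise of Knowledge}.
\newblock MIT Press, 1980.

\bibitem{masing}
B.~Masing, N.~Lindner, and E.~Bortoletto.
\newblock Computing all shortest passenger routes with a tropical Dijkstra algorithm.
\newblock arXiv:2412.14654, 2024.

\bibitem{maua}
D.~D. Mau\'a, C.~P. de Campos, A.~Benavoli, and A.~Antonucci.
\newblock Probabilistic inference in credal networks: new complexity results.
\newblock {\em Journal of Artificial Intelligence Research}, 50:603--637, 2014.

\bibitem{read}
R.~C. Read and R.~E. Tarjan.
\newblock Bounds on backtrack algorithms for listing cycles, paths, and spanning trees.
\newblock {\em Networks}, 5:237--252, 1975.

\bibitem{schrijver}
A.~Schrijver.
\newblock {\em Theory of Linear and Integer Programming}.
\newblock Wiley, 1986.

\bibitem{utkin}
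L.~V. Utkin and T.~Augustin.
\newblock Powerful algorithms for decision making under partial prior information and general ambiguity attitudes.
\newblock In {\em Proceedings of ISIPTA}, pages 349--358, 2005.

\bibitem{viterbi}
A.~J. Viterbi.
\newblock Error bounds for convolutional codes and an asymptotically optimum decoding algorithm.
\newblock {\em IEEE Transactions on Information Theory}, 13(2):260--269, 1967.

\bibitem{walley}
P.~Walley.
\newblock {\em Statistical Reasoning with Imprecise Probabilities}.
\newblock Chapman and Hall, 1991.

\end{thebibliography}

\appendix
\section{Proofs of the results}\label{appendix}

We use three standard facts from complexity theory.
Rational linear programmes can be solved exactly in polynomial time, and their basic solutions have polynomial size \cite{schrijver}.
Every language that is decidable in time $2^{O(l)}$ is accepted by an alternating Turing machine in space $O(l)$ \cite{cks}.
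Some language is decidable in time $2^{O(l)}$ but not in time $O(8^l)$ \cite{hartmanis}.

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Let $p=\sum_\theta\mu(\theta)p_\theta$ be a finite mixture, and define the mass function $\nu(\theta)\coloneqq\mu(\theta)p_\theta(y,o)/p(y,o)$.
Then $\E_\nu[\Lambda_\theta(x)]=p(x,o)/p(y,o)$.
Every finitely supported $\nu$ arises in this way, from $\mu(\theta)$ proportional to $\nu(\theta)/p_\theta(y,o)$.
The last claim holds because $\mu$ and $\nu$ have the same support and the pure scenarios generate $\F^\str$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\F^\str$, Equation~\eqref{eq:adm} is a linear feasibility problem with one variable per pure scenario and one inequality per state sequence.
For a fixed stationary iHMM, there are $2^{O(n)}$ of each, and the coefficients have $O(n)$ bits.
This gives the upper bound.

By padding, some EXPTIME-hard language is decidable in time $2^{O(l)}$.
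Let $\mathcal{L}$ be its disjoint union with a language that is decidable in time $2^{O(l)}$ but not in time $O(8^l)$.
Propositions~\ref{prop:coupling} and~\ref{prop:simulation} give one iHMM of the required kind, and a linear-time reduction from $\mathcal{L}$ to our problem, with $n=2l+11$ and only one imprecise model along $y$.
So the problem is EXPTIME-hard.
An algorithm with running time $O(2^n)$ would decide $\mathcal{L}$ in time $O(4^l)$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolisting}]
The linear programme above can be written down in exponential time for any iHMM, so the first claim follows from Theorem~\ref{thm:main}.

Given a graph with at least one edge, take a lane with domain $\{1,2,3\}$ for each vertex, and a constraint for each edge saying that its two lanes have different values.
Let all lags be zero, $U=\emptyset$, $\mathcal{J}=\{J\}$ and $m=1$.
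Every solution is close, and there is one if and only if the graph is $3$-colourable.
Proposition~\ref{prop:simulation} therefore gives NP-hardness for $n=9$.
These iHMMs have only $K^9$ state sequences, so a listing algorithm that is polynomial in its input and output would decide $3$-colourability in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Take an alternating machine that accepts $\mathcal{L}$ in linear space.
By adding a step counter, we may assume that all its computation paths from an initial configuration are finite.
By enlarging the alphabet, we may assume that it has one tape, of $m=l+2$ cells, and that its head moves in every step.
By adding a parity bit, we may assume that its control state changes in every step.

A \emph{configuration} is a word in $\Gamma^m$, for a fixed alphabet $\Gamma$, in which exactly one letter carries the head and the control state.
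The moves are given by finitely many \emph{rules} $\rho$, each of which replaces two adjacent letters, its left side, by two others, its right side.
Each side contains exactly one head letter.
The \emph{accepting} configurations form the smallest set that contains every existential configuration with some successor in the set, and every universal configuration with all its successors in the set.
The input is in $\mathcal{L}$ if and only if its initial configuration $w^{\mathrm{in}}$ is accepting.

A configuration contains at most one occurrence of a side of $\rho$, because it has one head and the two sides have different control states.
Let $\iota_\rho$ replace this occurrence by the other side, and leave all other words unchanged.
Then $\iota_\rho$ is an involution of $\Gamma^m$.

We call a tuple $(w,(w_\rho)_\rho)$ of words in $\Gamma^m$ \emph{valid} in two cases.
The first is that $w$ is not a configuration and $w_\rho=w$ for all $\rho$.
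The second is that $w$ is a configuration and there are bits $v$ and $b_\rho$ such that:
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item $w_\rho=\iota_\rho(w)$ if $b_\rho=1$, and $w_\rho=w$ if $b_\rho=0$;
\item $b_\rho=v$ whenever $w$ contains the right side of $\rho$;
\item $v$ is the disjunction (for existential $w$) or the conjunction (for universal $w$) of those $b_\rho$ for which $w$ contains the left side of $\rho$;
\item $v=1$ if $w=w^{\mathrm{in}}$.
\end{enumerate}
For fixed bits, each condition can be checked by a finite automaton that reads $w^{\mathrm{in}}$, $w$ and all $w_\rho$ in parallel.
Regular languages are closed under Boolean operations, so one deterministic finite automaton, independent of the input, recognises validity.

The template has uniform lanes with domain $\Gamma$ for $w$ (lane $0$) and for each $w_\rho$, and one non-uniform lane for the state of this automaton.
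For each letter $\gamma\in\Gamma$, one constraint says that the automaton state in position $k$ results from the one in position $k-1$ by reading $\gamma$ and the $k$-th letters of the uniform lanes.
A second constraint says the same with the initial automaton state in place of the one in position $k-1$.
A last constraint says that the automaton state is final.
We let $J_k$ contain the appropriate constraint for the $k$-th letter of $w^{\mathrm{in}}$, and add the last constraint to $J_m$.
The satisfying arrays are then the valid tuples together with their automaton runs, and the instance is computable in linear time.

\emph{Suppose that $w^{\mathrm{in}}$ is accepting.}
Draw $w$ uniformly from $\Gamma^m$.
If it is not a configuration, let $w_\rho\coloneqq w$.
Otherwise, let $v$ indicate whether $w$ is accepting.
Let $b_\rho$ indicate whether $\iota_\rho(w)$ is accepting if $w$ contains the left side of $\rho$, let $b_\rho\coloneqq v$ otherwise, and define $w_\rho$ by (a).
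This tuple is valid.
The map $w\mapsto w_\rho$ interchanges a configuration and its $\rho$-successor whenever the latter is accepting, and fixes all other words.
It is a permutation, so $w_\rho$ is uniform.
Since $w_\rho$ and $w$ differ in at most two positions, we have a close solution.

\emph{Suppose that there is a solution.}
Choose witnessing bits for each valid tuple, so that $v$ and $b_\rho$ become random variables.
Let $g$ be a configuration with $\rho$-successor $g'$.
By (a), $w_\rho=g$ holds exactly when either $w=g$ and $b_\rho=0$, or $w=g'$ and $b_\rho=1$.
Since $w$ and $w_\rho$ are both uniform, it follows that
\begin{equation*}
P(b_\rho=0\vert w=g)+P(b_\rho=1\vert w=g')=1.
\end{equation*}
With (b), this gives $P(b_\rho=1\vert w=g)=P(v=1\vert w=g')$.
Now use (c) and induction on the length of the longest computation path from $g$.
We find, for every $g$ reachable from $w^{\mathrm{in}}$, that conditional on $w=g$ the bit $v$ almost surely indicates whether $g$ is accepting.
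By (d), $w^{\mathrm{in}}$ is accepting.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
We use the iHMM of Section~\ref{sec:construction}.
The transition probability to $\bot$ is at least $1/2$, and varies by at most $\kappa/2$ between settings.
Any other transition probability varies by a factor of at most $(1+\kappa)/(1-\kappa)\leq1+\epsilon$.
So Equation~\eqref{eq:small} holds.
The spare output has probability at least $1/\lvert\Out\rvert$, so all emission probabilities are positive as well.
The only state on $y$ with an imprecise transition model is $Z$.
The claims about computation time follow directly from the construction.

A pure scenario selects a setting for each node at each time.
We write $s$ for the setting of $Z$ in round $m+3$, and $t_{k,i}$ for the first component of the setting of $L_i$ in round $k$.
Up to a factor that depends on neither $\theta$ nor $x$, $p_\theta(x,o)$ is the product of the numbers
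\begin{equation*}
F_1\coloneqq\lvert\Out\rvert e_1(o_1\vert x_1)
\text{ and }
F_l\coloneqq4K\lvert\Out\rvert q_l(x_l\vert x_{l-1})e_l(o_l\vert x_l)
\text{ for $l=2,\dots,n$.}
\end{equation*}
We call step $l$ of $x$ \emph{regular} if $x_l\in o_l$ and, in addition, $l=1$, or $x_l$ is an arc with tail $x_{l-1}$, or $x_{l-1}$ is an arc with head $x_l$.
For a regular step, $F_l$ is $1$ if $x_l$ is a node, and the weight of $x_l$ if it is an arc.
For an irregular step, $F_l\leq\delta$: the emission provides this factor if $x_l\notin o_l$, and the transition does so otherwise.

We call $x$ \emph{legal} if all its steps are regular.
The legal sequences are the walks through open nodes, and for them
\begin{equation}\label{eq:legal}
\Lambda_\theta(x)=\lambda^s\times(\text{the product of the weights of the arcs of $x$}).
\end{equation}
If the walk ends with the main arc, that arc cancels the factor $\lambda^s$.

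\medskip
\emph{First part: if $y\in\adm^\str(o)$, then there is a solution.}
Take a random pure scenario that satisfies Equation~\eqref{eq:ratio}.
Replacing the main arc of $y$ by the side arc gives $\E[1-\eta s]\leq1$, so $\E[s]\geq0$.

In every scenario and every round, the loops at $L_i$ have average weight $1$.
So the walks that stay in $L_i$ from round $1$ to a round $k\leq m+1$ also have average weight $1$.
Averaging Equation~\eqref{eq:ratio} over them, we find that
\begin{equation}\label{eq:continuation}
\E[\lambda^s\omega]\leq1
\end{equation}
whenever $\omega$ is the weight of a walk through open nodes from $L_i$ in round $k$ to the last round.

\emph{The key is copied.}
Consider $L_i$ in a round $k\leq m$, or $C_j$ in round $k+1$ with $j\in J_k$, and let $c$ be the second component of its setting.
In the latter case, we reach $C_j$ from a lane by an arc of type A2.
We leave by one of the two arcs of type A3, and then follow $y$ or stay in $N$.
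Equation~\eqref{eq:continuation} gives $\E[1+\eta c]\leq1$ and $\E[\lambda^{s-c}]\leq1$.
Hence $\E[s-c]\geq0$, and
\begin{equation*}
\E\big[\lambda^{s-c}-1-(s-c)\ln\lambda\big]\leq0.
\end{equation*}
The expression in brackets is non-negative, and zero only if $c=s$.
So $c=s$ almost surely.

\emph{The constraints hold.}
Fix $k$, a constraint $j\in J_k$ and an argument $\alpha$.
Let $r\in R_j$ be the first component of the setting of $C_j$ in round $k+1$, and let $t\coloneqq t_{k-\ell(j,\alpha),\,i(j,\alpha)}$.
Starting in round $k-\ell(j,\alpha)$, we take the arcs of types A4 and A5 with indices $j,\alpha,\sigma,\tau$, passing through the relay if there is one, and then follow $y$.
Since both copies are equal to $s$, Equation~\eqref{eq:continuation} gives
\begin{equation*}
\E\bigg[\lambda^{\sigma(t-r_\alpha)}\frac{T_{\alpha,\sigma,\tau}(s)^2}{1+\eta^2}\bigg]\leq1.
\end{equation*}
For every $s$, the fraction has average $1$ over $\tau$.
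Averaging over $\tau$ and $\sigma$ therefore yields $\E[\lambda^{t-r_\alpha}+\lambda^{r_\alpha-t}]\leq2$, which forces $t=r_\alpha$ almost surely.
This proves Equation~\eqref{eq:satisfy}.

\emph{The uniform lanes are uniform.}
Fix $i\in U$, and let $\pi$ be the mass function of $(t_{1,i},\dots,t_{m,i})$.
We take the loops $\gamma_1$, \dots, $\gamma_m$, then the arc of type A2 to $Y$, and then follow $y$.
This gives
\begin{equation*}
\E\bigg[\prod_{k=1}^m\phi_{\gamma_k}(t_{k,i})\bigg]\leq1\text{ for all $\gamma_{1:m}\in D_i^m$.}
\end{equation*}
The left-hand sides have average $1$, so they are all equal to $1$.
In matrix form, $\Phi^{\otimes m}\pi=\mathbf{1}$, where $\Phi\coloneqq(1-\eta)\mathbf{1}\mathbf{1}^{\mathsf{T}}+\eta d_i\mathrm{Id}$.
The matrix $\Phi$ is positive definite, so this system has only one solution, and the uniform mass function solves it.
The random array $(t_{k,i})$ is therefore a solution of the instance.

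\medskip
\emph{Second part: if there is a close solution, then $y\in\adm^\str(o)$.}
Draw $(t_{k,i})$ from a close solution, and independently draw $s$ uniformly from $\Sigma$.
Give $Z$ the setting $s$, and let every copy $c$ be equal to $s$.
For $k\leq m$, let $L_i$ have first component $t_{k,i}$ in round $k$.
For $j\in J_k$, let $C_j$ have the tuple in Equation~\eqref{eq:satisfy} as its first component in round $k+1$.
Fix all remaining components arbitrarily.
We verify Equation~\eqref{eq:ratio}.

\emph{Legal sequences.}
The two that start in $Y$ have ratios $1$ and $1-\eta s$, both with expectation $1$.
Any other one stays in some $L_i$ for a while, possibly moves to some $C_j$, and then enters $Y$ or $N$.
The product of its loop weights is independent of $s$.
It has expectation $1$, because the entries of a uniform lane are independent and uniform.
It therefore suffices to bound the rest of Equation~\eqref{eq:legal} by a function of $s$ with expectation at most $1$.

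Suppose first that the walk uses arcs of types A4 and A5 with the same indices.
Since $t=r_\alpha$, their joint weight is $T_{\alpha,\sigma,\tau}(s)^2/(1+\eta^2)$, which has expectation $1$.
In all other cases, we bound the weight of each arc of type A4 or A5 by its tag, using $\lambda^{\sigma t-d}\leq1$ and Equation~\eqref{eq:lambda}.
A single tag has expectation $1$.
A product of two tags with different indices has expectation $1$ if the pairs $(\alpha,\sigma)$ differ, and $1-\eta^2$ if only $\tau$ differs.
So in every case, the arcs of types A4 and A5 contribute at most a positive function of $\lvert s\rvert$ with expectation at most $1$.

If the walk ends in $N$, the remaining factor is $\lambda^{-s}\lambda^s=1$.
Otherwise, it is one of $1$, $1+\eta s$, $1-\eta s$ and $1-\eta^2s^2$.
Each of these has expectation at most $1$ conditional on $\lvert s\rvert$.
Hence $\E[\Lambda_\theta(x)]\leq1$.

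\emph{Other sequences.}
Suppose that $x$ has $b\geq1$ irregular steps.
Its regular steps form at most $b+1$ maximal runs, and the arcs in one run are consecutive arcs of a walk in the network.
So all its loops of type A1 belong to one lane.
We call a loop at a uniform lane \emph{early} if it leaves from a round $k\leq m$.
Apart from the early loops, a run contains at most five arcs whose weight can differ from $1$:
\begin{itemize}[leftmargin=*]
\item at most one later loop, since the lanes are closed after round $m+1$;
\item at most one arc of type A4, and at most one of type A3 or A5;
\item at most two arcs of type A6, since such an arc either begins the run or leaves from round $m+3$.
\end{itemize}
Together, these contribute at most $2^5$.

In the early loops, we replace $t_{k,i}$ by $t_{k,0}$.
Since the solution is close, this changes at most two weights in each run, each by a factor of at most $4$.
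Also, $\lambda^s\leq2$.
Hence, almost surely,
\begin{equation*}
\Lambda_\theta(x)\leq2\,\delta^b\,2^{9(b+1)}\prod_{k\in G}\phi_{\gamma_k}(t_{k,0}),
\end{equation*}
where the set $G\subseteq\{1,\dots,m\}$ and the letters $\gamma_k$ depend only on $x$, and $G$ is empty if $U$ is.
The product has expectation $1$, so $\E[\Lambda_\theta(x)]\leq2^{10-10b}\leq1$.
Proposition~\ref{prop:ratio} now completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\emph{Epistemic irrelevance.}
For $p\in\F^\irr$, let
\begin{equation*}
W(x_{1:k})\coloneqq\max_{x_{k+1:n}}p(x_{k+1:n},o_{k:n}\vert x_{1:k},o_{1:k-1}),
\end{equation*}
which we read as $\max_xp(x,o)$ for $k=0$.
By convexity, $p(O_k\vert x_{1:k},o_{1:k-1})\in\Em_k(x_k)$.
So $\underline{e}_n(x_n)\leq W(x_{1:n})\leq\overline{e}_n(x_n)$, and the chain rule gives
\begin{equation}\label{eq:bellman}
W(x_{1:k-1})=e\max_{u\in\X_k}q(u)W(x_{1:k-1},u),
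\end{equation}
for some $e\in[\underline{e}_{k-1}(x_{k-1}),\overline{e}_{k-1}(x_{k-1})]$ and $q\in\Q_k(x_{k-1})$ that may depend on $x_{1:k-1}$.
By positivity, $y$ maximises $p(\cdot,o)$ if and only if, at every prefix $y_{1:k-1}$, this maximum is attained in $u=y_k$.
Backward induction shows that the functions $V_k$ of the plain recursion, which do not depend on $y$, satisfy
\begin{equation}\label{eq:lower}
W(x_{1:k})\geq V_k(x_k)\text{ for all $k\in\{0,\dots,n\}$ and all $x_{1:k}$.}
\end{equation}

Suppose that $y$ maximises $p(\cdot,o)$.
We have $W(y_{1:n})\leq h_n$.
If $W(y_{1:k})\leq h_k$, then the mass function $q$ at $y_{1:k-1}$ satisfies $q(y_k)h_k\geq q(y_k)W(y_{1:k})\geq q(u)V_k(u)$ for all $u\neq y_k$.
It is therefore feasible in the definition of $h_{k-1}$, and $0<W(y_{1:k-1})\leq h_{k-1}$.
So the recursion does not fail.

Conversely, suppose that it does not fail.
At each prefix of $y$, choose the upper emission probability and a maximiser for $\high$.
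At every other prefix, choose the lower emission probability and a minimiser for $\low$.
The resulting product $\prod_kq(x_k\vert x_{1:k-1})e(o_k\vert x_{1:k})$ belongs to $\F^\irr$, because its factors are exactly the conditionals in the definition of that set.
By backward induction, $W(y_{1:k})=h_k$, $W(x_{1:k})=V_k(x_k)$ at all other prefixes, and the maxima along $y$ are attained in $y_k$.
So $y\in\adm^\irr(o)$.

\emph{Complete independence.}
For a scenario, $W(x_{1:k})$ only depends on $x_k$, and we denote it by $W_k(x_k)$.
Suppose that the overwriting recursion does not fail.
At each time $k$, make the upper choices above in the state $y_k$, and the lower choices in all other states.
Then $W_k=V_k$ for all $k$, and the maxima along $y$ are attained in $y_k$.
So $y\in\adm^\com(o)$.

Conversely, let $y$ be most probable in some scenario.
We show by backward induction that $h_k>0$ and $W_k\geq\beta_kV_k$, where $\beta_k\coloneqq W_k(y_k)/h_k$.
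For $k=n$, this holds because $\beta_n\leq1$ and $V_n(y_n)=h_n$.
Suppose that it holds for $k$, and let $q\coloneqq q_k(\cdot\vert y_{k-1})$.
Then
\begin{equation*}
\beta_kq(y_k)h_k=q(y_k)W_k(y_k)\geq q(u)W_k(u)\geq\beta_kq(u)V_k(u)\text{ for all $u$,}
\end{equation*}
so $q$ is feasible in the definition of $h_{k-1}$.
Hence $0<W_{k-1}(y_{k-1})\leq\beta_kh_{k-1}$, which gives $h_{k-1}>0$ and $\beta_{k-1}\leq\beta_k$.
For $z\neq y_{k-1}$, we get $W_{k-1}(z)\geq\low_k(z;W_k)\geq\beta_kV_{k-1}(z)\geq\beta_{k-1}V_{k-1}(z)$.
For $z=y_{k-1}$, the required inequality is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listing}]
For the plain recursion, $V'_l=V_l$ for all $l\leq k$.
Since $\high_l$ is non-decreasing in $h$ and vanishes for $h=0$, backward induction shows that $H_l(z)$ is the largest value of $h_l$ over all extensions of the suffix with $y_l=z$, for $l<k$.
The first claim now follows from Theorem~\ref{thm:test}.

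For the overwriting recursion, suppose first that the suffix extends to some $y\in\adm^\com(o)$.
A maximiser $q$ in the definition of $h_{l-1}$ has $q(y_l)h_l=\max_uq(u)V_l(u)$, so $h_{l-1}\geq\low_l(y_{l-1};V_l)$.
Overwriting therefore never decreases a value, and by induction $V_l\geq V'_l$ for all $l\leq k$.
The monotonicity of $\high_l$ then gives $h_l\leq H_l(y_l)$ for all $l\leq k$.
So the suffix is viable.

Conversely, suppose that it is viable.
From time $k$ on, we make the choices in the proof of Theorem~\ref{thm:test}, so that $W_k=V_k$ and $y_{k+1:n}$ is a best continuation from $y_k$.
In a state $z$ at a time $l<k$, we choose the upper emission probability and a maximiser for $H_l(z)$ if $H_l(z)>0$.
Otherwise, we choose the lower emission probability and a minimiser for $V'_l(z)$.
In this scenario, call $z$ \emph{good} at time $l\leq k$ if some best path from $z$ is in $y_k$ at time $k$.
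We claim that:
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item if $H_l(z)>0$, then $z$ is good and $W_l(z)\geq H_l(z)$;
\item if $z$ is not good, then $W_l(z)\leq V'_l(z)$.
\end{enumerate}
Both hold for $l=k$.
Assume them for $l$, and consider $z\in\X_{l-1}$ with its chosen mass function $q$.
If $H_{l-1}(z)>0$, with maximising state $v$, then $H_l(v)>0$, so $v$ is good.
For every $u$ that is not good,
\begin{equation*}
q(u)W_l(u)\leq q(u)V'_l(u)\leq q(v)H_l(v)\leq q(v)W_l(v).
\end{equation*}
The maximum in Equation~\eqref{eq:bellman} is therefore attained in a good state, and is at least $q(v)H_l(v)$.
This proves (i).
If $z$ is not good, then $H_{l-1}(z)=0$ by (i), so the lower choices were made in $z$.
The maximum is then attained in a state $u$ that is not good, so $W_{l-1}(z)\leq\underline{e}_{l-1}(z)q(u)V'_l(u)\leq V'_{l-1}(z)$.
This proves (ii).
By (i), $x_0$ is good, so some most probable sequence of this scenario ends with $y_{k:n}$.

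It follows that every suffix entered by the depth-first search leads to a solution, and that each solution is reached exactly once.
Before the first output, between two outputs, and after the last one, the search moves at most $2n$ times and tests $O(nK)$ suffixes.
Each test evaluates $O(nK^2)$ operators $\low$ and $\high$.

It remains to bound the size of the numbers.
Let $\mathcal{C}$ be the cone generated by $\Q_k(z)$.
Rescaling $q$ shows that, for $h>0$,
\begin{align*}
\frac{\underline{e}_{k-1}(z)}{\low_k(z;V)}
&=\max\bigg\{\sum_uf(u)\colon f\in\mathcal{C},\ (\forall u)\,f(u)\leq\frac{1}{V(u)}\bigg\},\\
\frac{\overline{e}_{k-1}(z)}{\high_k(z,v;h,V)}
&=\min\bigg\{\sum_uf(u)\colon f\in\mathcal{C},\ f(v)=\frac{1}{h},\ (\forall u\neq v)\,f(u)\leq\frac{1}{V(u)}\bigg\},
\end{align*}
where infeasibility of the second programme means that $\high_k$ is zero.
Earlier results enter these linear programmes only through their reciprocals, and only in the right-hand sides.
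By duality, each new reciprocal is a linear combination of the previous ones, with coefficients whose bit size is bounded by a fixed polynomial in the size of the input.
If we keep the reciprocals of the non-zero values at each time over a common denominator, their bit size therefore grows by at most a fixed polynomial per time step.
So the recursions and the viability tests take polynomial time, and the search uses polynomial space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Clearly $\adm^\com(o)\subseteq\adm^\str(o)$.
Let $y\in\adm^\str(o)$, and take a random scenario that satisfies Equation~\eqref{eq:ratio}.
We modify each of its values as follows.
For every $k$, we replace $e_k(\cdot\vert y_k)$ by an element of $\Em_k(y_k)$ that maximises the probability of $o_k$.
Using Lemma~\ref{lem:raise} below, we also replace $q_k(\cdot\vert y_{k-1})$ by an element of $\Q_k(y_{k-1})$ that maximises the probability of $y_k$ and does not increase that of any other state.
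In the product
\begin{equation*}
\Lambda_\theta(x)=\prod_{k=1}^n\frac{q_k(x_k\vert x_{k-1})}{q_k(y_k\vert y_{k-1})}\cdot\frac{e_k(o_k\vert x_k)}{e_k(o_k\vert y_k)},
\end{equation*}
each quotient either stays equal to $1$, or has a numerator that does not increase and a denominator that does not decrease.
So Equation~\eqref{eq:ratio} still holds.

Consider the smaller iHMM in which $\Q_k(y_{k-1})$ and $\Em_k(y_k)$ are replaced by their faces on which these probabilities are maximal.
All its scenarios give $(y,o)$ the same probability $p^*$, and the modified scenarios are among them.
Hence $p\coloneqq\E[p_\theta]$ satisfies $p(x,o)\leq p^*$ for all $x$.
It belongs to the set $\F^\str\subseteq\F^\irr$ of the smaller iHMM.
Equation~\eqref{eq:lower}, applied to that iHMM, gives $V_0(x_0)\leq\max_xp(x,o)\leq p^*$.

Now let $\theta'$ be a scenario of the smaller iHMM that chooses lower emission probabilities and minimisers for $\low$ everywhere.
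Then
\begin{equation*}
\max_xp_{\theta'}(x,o)=V_0(x_0)\leq p^*=p_{\theta'}(y,o),
\end{equation*}
so $y\in\adm^\com(o)$.
The second statement follows from Theorem~\ref{thm:listing}.
\end{proof}

The last lemma is a standard exchange property of supermodular set functions.

\begin{lemma}\label{lem:raise}
Let $\M$ be a $2$-monotone credal set of strictly positive mass functions on $\X$, and let $q\in\M$ and $v\in\X$.
Then there is some $q'\in\M$ with $q'(v)=\overline{Q}(\{v\})$ and $q'(u)\leq q(u)$ for all $u\neq v$.
\end{lemma}

\begin{proof}
Among the elements of $\M$ that do not exceed $q$ outside $v$, let $q'$ maximise $q'(v)$.
Call $A\subseteq\X$ \emph{tight} if $q'(A)=\underline{Q}(A)$.
For $u\neq v$, no mass can be moved from $u$ to $v$ without leaving $\M$, so some tight set contains $u$ but not $v$.
If $A$ and $B$ are tight, then
\begin{equation*}
q'(A\cup B)+q'(A\cap B)=\underline{Q}(A)+\underline{Q}(B)\leq\underline{Q}(A\cup B)+\underline{Q}(A\cap B),
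\end{equation*}
so $A\cup B$ is tight as well.
Hence $\X\setminus\{v\}$ is tight, which means that $q'(v)=\overline{Q}(\{v\})$.
\end{proof}

\end{document}
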